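# Max-Quantile Linear Infinite-Arm Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a linear bandit problem with an infinite population of users. Each requested user has a hidden vector $\theta$, drawn from an unknown distribution on the $d$-dimensional unit ball. Showing that user an action $a$ from the same ball gives a noisy reward with mean $\langle a,\theta\rangle$. The task is to maximize a quantile of $\langle a,\theta\rangle$ over the population, with slack $\epsilon$ in the quantile level and $\Delta$ in its value. For finitely many unrelated groups, the heterogeneity of the population is known to multiply the cost of best-arm identification by $\epsilon^{-2}$. We prove that this product law survives linear structure when $d\le\Delta^{-2}$, and that it breaks down in higher dimensions. For fixed $\Delta$, the minimax number of pulls is
$$\widetilde\Theta\big(d^2+d\,\epsilon^{-4/3}+\epsilon^{-2}\big).$$
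Our bounds also match in $\Delta$ outside one range of dimensions. They match in all three parameters when a bound on the second-moment matrix is known.

## 1 Introduction

Best-arm identification usually assumes that an action has a single mean reward. When the action is offered to a population, each individual has their own mean, and one may prefer an action that is good for the median individual. Lau, Ling, Shrivastava and Scarlett (2023) formalized this as the max-quantile grouped infinite-arm bandit problem. For $K$ groups, they proved that the worst-case number of pulls is $\widetilde\Theta(K/(\epsilon^2\Delta^2))$. This is a *product law*: the usual cost $K/\Delta^2$ of selecting an arm is multiplied by the cost $1/\epsilon^2$ of locating a quantile.

Their groups are disjoint, and they set overlapping groups aside as awkward to formulate with infinitely many arms. In recommendation, however, the same user can be shown many items, and the responses are related through the items' features. We study the linear model of this situation. Every action defines a group, and all groups share their users.

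With identical users, finding a $\Delta$-optimal action in the unit ball takes order $d^2/\Delta^2$ pulls. The product law therefore predicts $d^2/(\epsilon^2\Delta^2)$. If the two sources of difficulty did not interact, one would instead expect $(d^2+\epsilon^{-2})/\Delta^2$. Both predictions are wrong in general. For example, when $\Delta$ is fixed and $\epsilon=1/d$, they give $d^4$ and $d^2$, whereas the answer is $\widetilde\Theta(d^{7/3})$.

We review the closest literature before giving the model and results.

### 1.1 Related Work

**Infinite-arm settings.** Aziz et al. (2018) and Gong and Sellke (2023) seek one good arm from a reservoir. Lee and Valiant (2021) obtain tight bounds for estimating the fraction of positive coins, and Wang et al. (2022) estimate quantiles and other functionals. These works, like Lau et al. (2023), have scalar reservoirs. Overlapping groups with finitely many arms appear in Wang and Scarlett (2022).

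**Structured settings.** Linear best-arm identification has a single unknown vector (Soare et al., 2014), and its $d^2/\Delta^2$ lower bound is known (e.g., Wagenmaker et al., 2022). Torossian et al. (2019) optimize quantiles of the observed reward, whereas ours are quantiles of a hidden mean. Kong et al. (2020) learn finite mixtures of linear models from passive data. We know of no earlier minimax analysis of the problem studied here.

**Learning with a margin.** If the vectors $\theta$ were observed exactly, our task would essentially be agnostic learning of halfspaces with margin $\Delta$; see Diakonikolas et al. (2019). Cesa-Bianchi et al. (2011) consider regression with a fixed number of attributes revealed per example. In our model, the learner decides how accurately to measure each example and pays for every measurement.

**Techniques.** Our algorithm builds on random projections (Arriaga and Vempala, 2006), truncation to leading eigenspaces (Diakonikolas et al., 2019), multilevel Monte Carlo (Giles, 2008; Giles and Haji-Ali, 2019), and the perceptron. Recovering a full-dimensional solution from a projected one also appears in Zhang et al. (2013). One step of our lower bound is in the spirit of the bounded-independence arguments of Haramaty et al. (2018).

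## 2 Problem Setup and Contributions

**Users and rewards.** Let $\mathcal B_d$ be the closed Euclidean unit ball, and let $P$ be an unknown distribution on it. At any time, the algorithm may do either of the following:

- Request a new user, whose hidden vector $\theta\sim P$ is drawn independently.
- Make a *pull* by choosing a requested user and any $v\in\mathcal B_d$. It observes $\langle v,\theta\rangle+\xi$ with independent $\xi\sim N(0,1)$.

Only pulls are counted.

**Groups and the objective.** An action $a\in\mathcal B_d$ defines a group whose reservoir CDF $F_a$ is that of $\langle a,\theta\rangle$. Let $F_a^{-1}(u)=\inf\{t:F_a(t)\ge u\}$. Using the relaxation of Lau et al. (2023), we seek $\hat a\in\mathcal B_d$ with
$$F_{\hat a}^{-1}(1-\alpha+\epsilon)\ \ge\ t^*-\Delta,\qquad t^*:=\sup_{a\in\mathcal B_d}F_a^{-1}(1-\alpha-\epsilon).\tag{1}$$
Apart from normalization, their model corresponds to allowing only basis vectors as actions and taking $P$ to be a product distribution. We repeatedly use the implications
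$$P(\langle a,\theta\rangle\ge t)>u\ \Longrightarrow\ F_a^{-1}(1-u)\ge t\ \Longrightarrow\ P(\langle a,\theta\rangle\ge t)\ge u.\tag{2}$$

Let $T^*$ be the minimax expected number of pulls among algorithms that achieve (1) with probability at least $0.9$ for every $P$.

**Conventions.** We fix $\alpha\in(0,1)$, put $\kappa=\min\{\alpha,1-\alpha\}$, and assume $d\ge4$, $\epsilon\le\kappa/32$ and $\Delta\le1/40$. Define
$$r=\min\{d,\Delta^{-2}\},\qquad \Lambda=\frac{C_0d}{\epsilon\Delta},\qquad L=\log\Lambda .$$
The letter $C$ denotes a sufficiently large constant, which may depend on $\alpha$ and may change between occurrences. The constant $C_0$ is chosen after the algorithm's other constants. The symbols $\lesssim$, $\gtrsim$ and $\widetilde\Theta$ hide constants and fixed powers of $L$. Vectors named $g$ are independent standard Gaussians.

**Summary of contributions.** Our main result (Theorems 1, 2 and 4) is
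$$\frac1{\Delta^2}\Big(d^2+\frac{d\,r^{2/3}}{\epsilon^{4/3}}+\frac{r^2}{\epsilon^2}\Big)\ \lesssim\ T^*\ \lesssim\ \frac1{\Delta^2}\Big(d^2+\frac{d\,r}{\epsilon^{4/3}}+\frac{r^2}{\epsilon^2}\Big).\tag{3}$$
This gives four regimes.

| Dimension | $T^*$ up to logarithmic factors | Interpretation |
|---|---|---|
| $d\le\Delta^{-2}$ | $d^2\epsilon^{-2}\Delta^{-2}$ | The product law holds |
| $\Delta^{-2}\le d\le\Delta^{-2}\epsilon^{-2/3}$ | $\epsilon^{-2}\Delta^{-6}$ | Extra dimensions are free |
| $\Delta^{-2}\epsilon^{-2/3}\le d\le\Delta^{-2}\epsilon^{-4/3}$ | between $d\epsilon^{-4/3}\Delta^{-10/3}$ and $d\epsilon^{-4/3}\Delta^{-4}$ | The exponent $4/3$ appears |
| $d\ge\Delta^{-2}\epsilon^{-4/3}$ | $d^2\Delta^{-2}$ | Heterogeneity is free |

In particular:

- For every fixed $\Delta$, (3) determines the joint dependence on $d$ and $\epsilon$.
- The dependence on $\Delta$ is also determined except in the third row. There, the two sides of (3) differ by a factor $O(\min\{\Delta^{-2/3},\epsilon^{-1/3}\})$, which we do not remove.
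- Given a bound on the second-moment matrix, the minimax rate is $\widetilde\Theta(r^2/(\epsilon^2\Delta^2))$ in every dimension (Theorem 3).

## 3 Algorithm and Upper Bound

All measurements use the following observation.

**Lemma 1.** *For any matrix $A$ with $d$ columns and any $s>0$, one can observe $A\theta+sg$ for a given user with at most $\operatorname{rank}A+\|A\|_F^2/s^2$ pulls.*

*Proof.* Take a singular value decomposition $A=\sum_i\lambda_iu_iv_i^\top$ with $\lambda_i>0$. Estimate $\langle v_i,\theta\rangle$ by averaging $\lceil\lambda_i^2/s^2\rceil$ pulls. The resulting estimate of $A\theta$ has Gaussian error with covariance at most $s^2I$. Add independent noise to make it equal to $s^2I$. ∎

### 3.1 Description of the Algorithm

The algorithm first learns the principal directions of the population inside a random projection. It then searches over a second, smaller projection, measuring weak principal directions on only a few users. This produces a vector that scores users well but may have norm far above one. The last step converts it into a legal action.

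Set
$$\rho=\Lambda^{-20},\qquad \eta=\frac{\Delta}{100L},\qquad \sigma=\frac{\eta}{10\sqrt L},$$
$$\ell=\min\{d,\lceil CL/\eta^2\rceil\},\qquad m=\min\{d,\lceil\ell\epsilon^{-2/3}\rceil\},\qquad J=\lfloor\log_2m\rfloor .$$
Then $r\le\ell\lesssim r$ and $J+1\le2L$. A $N(0,\sigma^2)$ variable exceeds $\eta$ in absolute value with probability at most $\rho$.

A *sketch* from $\mathbb R^n$ to $\mathbb R^{n'}$ is the identity if $n'=n$, and otherwise an $n'\times n$ matrix with independent $N(0,1/n')$ entries. Let $\psi(u)=u\,\mathbf 1\{|u|>3\eta\}$. Let $\mathcal N\subset\mathcal B_\ell$ be a $\rho$-net of size at most $(3/\rho)^\ell$.

**Algorithm 1.**

**Step 1 (Principal directions).** Draw a sketch $S$ from $\mathbb R^d$ to $\mathbb R^m$. For $n=\lceil CmL\rceil$ new users, observe $W_i=S\theta_i+g_i/\sqrt m$, and form
$$\widehat\Sigma=\frac1n\sum_iW_iW_i^\top+\frac Im .$$
Order its eigenvectors by decreasing eigenvalue. For $0\le j\le J$, let $\Pi_j$ project onto those in positions $2^j,\dots,\min\{2^{j+1}-1,m\}$.

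**Step 2 (Multilevel search).** Draw a sketch $R$ from $\mathbb R^m$ to $\mathbb R^\ell$. For a user $\theta$, define
$$Y_j=R\Pi_jS\theta+\sigma g_j,\qquad f_j(b)=\sum_{i=0}^j\psi(\langle b,Y_i\rangle),$$
$$Z_j(b,t)=\mathbf 1\{f_j(b)\ge t\}-\mathbf 1\{f_{j-1}(b)\ge t\},$$
with $f_{-1}=-\infty$. For each $j$, observe $Y_0,\dots,Y_j$ on $n_j$ new users, where
$$n_j=\Big\lceil C\ell L^3\Big(\frac{p_j}{\epsilon^2}+\frac1\epsilon\Big)\Big\rceil,\qquad p_j=\min\Big\{1,\frac{2000}{2^j\eta^2}\Big\}.$$
Let $\hat h(b,t)$ be the sum over $j$ of the empirical means of $Z_j(b,t)$. Among $b\in\mathcal N$ and $t\in\eta\mathbb Z\cap[-2,2]$ with $\hat h(b,t)\ge\alpha$, choose $(\hat b,\hat t)$ with $\hat t$ largest. Put $\tilde a=S^\top R^\top\hat b$.

**Step 3 (Lifting).** If $\ell=d$, return $\tilde a$. Otherwise, start from $a=0$ and repeat the following at most $\lceil200/\eta^2\rceil$ times.

- Request up to $\lceil CL/\epsilon\rceil$ users, observing $\langle\tilde a-a,\theta\rangle+\sigma g$ for each. Select the first whose observation exceeds $4\eta$. If there is none, return $a$.
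- Observe $\hat\theta=\theta+g/\sqrt d$ for the selected user. Replace $a$ by the projection of $a+\eta\hat\theta/2$ onto $\mathcal B_d$.

The algorithm aborts and returns $0$ if Step 2 has no feasible pair or Step 3 runs out of rounds. It also aborts as soon as a sketch violates one of the bounds
$$\|S\|^2\le Cd/m,\qquad\|R\|^2\le Cm/\ell,\qquad\|R\Pi_j\|_F^2\le CL2^j\quad(0\le j\le J).\tag{4}$$
The search in Step 2 is exhaustive, and we make no claim of computational efficiency.

### 3.2 Correctness

A random projection approximately preserves the scores of a fixed good action. We also need the converse: every vector in the projected ball must behave like some legal action. Otherwise, Step 2 could choose a spurious solution.

**Lemma 2 (Two-Sided Sketching).** *Let $X\in\mathbb R^n$ be a random vector with $\|X\|\le2$. Let $G$ be a sketch to $\mathbb R^{n'}$, where $n'=n$ or $n'\ge CL/\eta^2$. With probability at least $1-\rho$ over $G$, every $a\in\mathcal B_n$ has a partner $b\in\mathcal B_{n'}$, and every $b\in\mathcal B_{n'}$ has a partner $a\in\mathcal B_n$, such that*
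$$\mathbb P_X\big(|\langle a,X\rangle-\langle b,GX\rangle|>\eta\big)\le\rho.$$

**Theorem 1 (Correctness).** *For every $P$, the output of Algorithm 1 satisfies (1) with probability at least $0.9$.*

Both statements are proved in Appendix A.

### 3.3 Number of Arm Pulls

**Theorem 2 (Upper Bound).** *Algorithm 1 always makes $\lesssim\Delta^{-2}(d^2+dr\epsilon^{-4/3}+r^2\epsilon^{-2})$ pulls.*

*Proof.* We apply Lemma 1 and (4) to each step.

In Step 1, $\|S\|_F^2\le m\|S\|^2\le Cd$, so a user costs $O(md)$ pulls. The total is
$$\lesssim dm^2\lesssim dr^2\epsilon^{-4/3}\le dr\epsilon^{-4/3}\Delta^{-2}.$$

In Step 2, $\|R\Pi_iS\|_F^2\lesssim2^id/m$, so a user at level $j$ costs $\lesssim2^jd/(m\Delta^2)$. Since $2^jp_j\lesssim r$ and $2^j\le m$, the total is
$$\lesssim\frac1{\Delta^2}\Big(\frac dm\cdot\frac{r^2}{\epsilon^2}+\frac{dr}\epsilon\Big).\tag{5}$$
This is within the claimed bound because $d/m\le1+d\epsilon^{2/3}/r$.

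Step 3 makes pulls only if $\ell<d$, in which case $\ell\ge\Delta^{-2}$. Since $\|\tilde a-a\|^2\le Cd/\ell$, screening a user costs $\lesssim d$. An update costs $O(d^2)$. The total is $\lesssim\Delta^{-2}(d/\epsilon+d^2)$. ∎

### 3.4 Further Improvement Given a Second-Moment Bound

The polynomial dependence on $d$ beyond $\Delta^{-2}$ is entirely due to not knowing the principal directions.

**Theorem 3.** *Suppose the algorithm is also given a matrix $\bar\Sigma\succeq\mathbb E[\theta\theta^\top]$ with $\operatorname{tr}\bar\Sigma\le1$. In the worst case over $P$ and $\bar\Sigma$, the optimal expected number of pulls is $\widetilde\Theta\big(r^2/(\epsilon^2\Delta^2)\big)$.*

The proof is in Appendix C.

## 4 Lower Bounds

The next result covers all adaptive algorithms, including those that interleave and revisit users.

**Theorem 4 (Worst-Case Lower Bound).**
$$T^*\gtrsim\Delta^{-2}\big(d^2+dr^{2/3}\epsilon^{-4/3}+r^2\epsilon^{-2}\big).$$

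The first term is the known cost for identical users. The other two come from one family of instances, analyzed in Appendix B.

- **The term $r^2/(\epsilon^2\Delta^2)$.** Each user has about $r$ weak attributes and a short random tag. One unknown attribute is slightly biased, in a direction determined by the tag and a secret string of about $r$ bits. The bias is invisible until that attribute has been read on about $r/\epsilon^2$ users. Every attribute needs this treatment, and each reading costs $\Delta^{-2}$ pulls.

- **The exponent $4/3$.** Take $\Delta$ constant, and let users come in $k$ types with unknown random directions. Detecting an imbalance of $\epsilon$ within one type requires classifying about $1/(k\epsilon^2)$ users. Each classification costs about $d$ pulls, and does not get cheaper until about $dk^2$ pulls have been spent learning the directions. The two costs balance at $k=\epsilon^{-2/3}$.

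## 5 Conclusion

For users with linear rewards, the product law of Lau et al. (2023) holds up to dimension $\Delta^{-2}$. In higher dimensions the relative cost of heterogeneity decreases, and it eventually vanishes up to logarithmic factors. For fixed $\Delta$, the transition is described by $d^2+d\epsilon^{-4/3}+\epsilon^{-2}$. The exact dependence on $\Delta$ when $\Delta^{-2}\epsilon^{-2/3}<d<\Delta^{-2}\epsilon^{-4/3}$ remains open, and neither side of (3) need be tight there.

## Appendix A. Proof of Theorem 1 (Correctness)

### A.1 Proof of Lemma 2 (Two-Sided Sketching)

The case $G=I$ is trivial. Otherwise, let $\mathcal W$ be the set of measurable functions $w$ with $\mathbb E|w(X)|\le1$ and $|w|\le1/\rho$. This is the usual dual set for conditional value-at-risk, with signs allowed. Let $\mathcal K$ be the closure of $\{\mathbb E[w(X)X]:w\in\mathcal W\}$. It is a compact, convex, symmetric subset of $2\mathcal B_n$.

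With $\lambda=\sqrt{8\log(1/\rho)}$, its Gaussian width satisfies
$$\omega(\mathcal K):=\mathbb E_g\sup_{z\in\mathcal K}\langle g,z\rangle\le\lambda+\rho^{-1}\,\mathbb E\big(|\langle g,X\rangle|-\lambda\big)_+\le\lambda+2 .$$
The last step holds because, given $X$, the variable $\langle g,X\rangle$ is a centered Gaussian with variance at most $4$.

By Liaw et al. (2017, Theorem 1.4), with probability at least $1-e^{-u^2}$,
$$\sup_{z\in\mathcal K}\big|\|Gz\|-\|z\|\big|\le\frac{C}{\sqrt{n'}}\Big(\omega(\mathcal K)+u\sup_{z\in\mathcal K}\|z\|\Big).$$
For $u^2=\log(1/\rho)$, the right side is at most $\eta$. On this event, the minimax theorem gives, for every $a\in\mathcal B_n$,
$$\min_{b\in\mathcal B_{n'}}\max_{z\in\mathcal K}\big(\langle a,z\rangle-\langle b,Gz\rangle\big)=\max_{z\in\mathcal K}\big(\langle a,z\rangle-\|Gz\|\big)\le\eta .$$
Similarly, for every $b\in\mathcal B_{n'}$,
$$\min_{a\in\mathcal B_n}\max_{z\in\mathcal K}\big(\langle b,Gz\rangle-\langle a,z\rangle\big)=\max_{z\in\mathcal K}\big(\langle b,Gz\rangle-\|z\|\big)\le\eta .$$

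For either optimal pair, $f=\langle a,X\rangle-\langle b,GX\rangle$ satisfies $|\mathbb E[wf]|\le\eta$ for all $w\in\mathcal W$. If $A=\{|f|>\eta\}$ had probability above $\rho$, then $w=\operatorname{sign}(f)\mathbf 1_A/\mathbb P(A)$ would contradict this. ∎

### A.2 Analysis of Step 1

For large $C_0$, the algorithm requests at most $\Lambda^{10}$ users. Call an event *negligible* if its probability is $O(\Lambda^{10}\rho)$. The negligible events below have total probability at most $0.01$. By Markov's inequality and the standard bound on the expected norm of a Gaussian matrix, (4) fails with probability at most $0.01$.

Let $X=S\theta\,\mathbf 1\{\|S\theta\|\le2\}$. If $S$ is Gaussian, then $\mathbb P_S(\|S\theta\|>2)\le e^{-m/2}\le\rho^2$ for each $\theta$. Hence $P(X\ne S\theta)\le\rho$ outside a negligible event. We may therefore analyze Steps 1 and 2 with $X$ in place of $S\theta$, since the two runs differ with negligible probability.

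Condition on $S$, and let $\Sigma=\mathbb E[XX^\top]$. Put
$$M_i=W_iW_i^\top\mathbf 1\{\|g_i\|^2\le4m\}+I/m,\qquad \bar M=\mathbb EM_i .$$
The indicator equals one with probability at least $3/4$, and the cross terms vanish by the symmetry of $g_i$. Thus $\bar M\succeq\frac34\Sigma+I/m$, and $\|\bar M^{-1/2}M_i\bar M^{-1/2}\|\le17m$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For $n$ independent positive semidefinite $m\times m$ matrices with mean $I$ and norm at most $B$, their average dominates $I/2$ except with probability $me^{-n/(8B)}$. Consequently, $\widehat\Sigma\succeq\frac38\Sigma$ outside a negligible event.

Since $\mathbb E\operatorname{tr}\widehat\Sigma\le6$, we have $\operatorname{tr}\widehat\Sigma\le600$ with probability at least $0.99$. The eigenvalues in block $j$ are then at most $600\cdot2^{-j}$, so
$$\mathbb E\langle a,\Pi_jX\rangle^2\le1600\cdot2^{-j}\qquad\text{for all }a\in\mathcal B_m.\tag{6}$$

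### A.3 Analysis of Step 2

Apply Lemma 2 to $(\theta,S)$, to $(X,R)$, and to each $(\Pi_jX,R)$. This is legitimate because $R$ is drawn after Step 1. Condition on $S$, $\widehat\Sigma$ and $R$ for which these conclusions hold, along with those of A.2.

The first two applications show that every $a\in\mathcal B_d$ has a partner $b\in\mathcal B_\ell$, and conversely, with
$$P\big(|\langle a,\theta\rangle-\langle b,RS\theta\rangle|>2\eta\big)\le3\rho.\tag{7}$$
The application to $\Pi_jX$, together with (6) and Markov's inequality, gives for every $b\in\mathcal B_\ell$
$$\mathbb P\big(|\langle b,Y_j\rangle|>3\eta\big)\le\min\Big\{1,\frac{1600}{2^j\eta^2}+2\rho\Big\}\le p_j .$$

For $j\ge1$, $Z_j(b,t)$ vanishes unless $|\langle b,Y_j\rangle|>3\eta$. Also $p_0=1$ and $|Z_j|\le1$. Hence $\operatorname{Var}Z_j\le p_j$ for all $j$.

There are $e^{O(\ell L)}$ triples $(j,b,t)$. By Bernstein's inequality, outside a negligible event, every empirical mean is within $\epsilon/(16L)$ of its expectation. The expectations telescope, so
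$$\big|\hat h(b,t)-\mathbb P(f_J(b)\ge t)\big|\le\epsilon/8\tag{8}$$
for all pairs searched.

Each block contributes an error of at most $3\eta$ from $\psi$, and at most $\eta$ from noise except with probability $\rho$. Thus, for each $b$,
$$|f_J(b)-\langle b,RS\theta\rangle|\le4\eta(J+1)\le0.08\Delta\tag{9}$$
except with probability $(J+2)\rho$.

By (2), some action $a$ has $P(\langle a,\theta\rangle\ge t^*-\eta)\ge\alpha+\epsilon$. Take its partner in (7) and round it to $b\in\mathcal N$. Rounding changes scores by at most $\rho\|R\|\|S\|\le\eta$. By (9),
$$\mathbb P\big(f_J(b)\ge t^*-4\eta-0.08\Delta\big)\ge\alpha+\epsilon/2 .$$
By (8), a feasible pair exists and $\hat t\ge t^*-5\eta-0.08\Delta$. Applying (8) and (9) to $(\hat b,\hat t)$ now gives
$$P\big(\langle\tilde a,\theta\rangle\ge t^*-\Delta/2\big)\ge\alpha-\epsilon/4.\tag{10}$$
If $\ell=d$, then $\tilde a=\hat b\in\mathcal B_d$, and (1) follows from (10) and (2).

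### A.4 Analysis of Step 3

Let $a^\circ\in\mathcal B_d$ be the partner of $\hat b$ in (7). Call a screened user *typical* if $|\langle\tilde a-a^\circ,\theta\rangle|\le2\eta$ and its screening noise has magnitude at most $\eta$. Meeting an atypical user is a negligible event.

A selected typical user has $\langle a^\circ-a,\theta\rangle>\eta$. Projection onto $\mathcal B_d$ does not increase the distance to $a^\circ$, and $\mathbb E_g\|\hat\theta\|^2\le2$. The next iterate $a'$ therefore satisfies
$$\mathbb E_g\|a'-a^\circ\|^2\le\|a-a^\circ\|^2-\eta\langle a^\circ-a,\theta\rangle+\frac{\eta^2}2\le\|a-a^\circ\|^2-\frac{\eta^2}2 .$$
Initially $\|a-a^\circ\|^2\le1$. So the expected number of updates before the first atypical user is at most $2/\eta^2$. Apart from a negligible event, the round limit is reached with probability at most $0.01$.

Suppose an iterate has $P(\langle\tilde a-a,\theta\rangle>5\eta)>\epsilon/4$. Each screened user is then selected with probability at least $\epsilon/8$, so this iterate is returned with probability at most $\rho$. Outside a negligible event, no such iterate is returned, and (10) gives
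$$P\big(\langle\hat a,\theta\rangle\ge t^*-\Delta\big)\ge\alpha-\epsilon/2 .$$
By (2), this implies (1). The failure probabilities sum to less than $0.1$. ∎

## Appendix B. Proof of Theorem 4 (Worst-Case Lower Bound)

Fix a successful algorithm, and let $\bar T$ be its worst-case expected number of pulls. When cut off after $\lfloor10\bar T\rfloor$ pulls, it still succeeds with probability at least $0.8$. We call this the *truncated algorithm*. Let $v_t$ denote the direction of pull $t$.

### B.1 The Instances

Let $\gamma=24\Delta$. Fix a matrix $U=[u_1,\dots,u_k]\in\mathbb R^{D\times k}$, an integer $\nu\ge1$, and a nonnegative multiple $q$ of $4$. A *core user* has an attribute vector $x\in\{-1,0,1\}^k$, drawn according to one of two models. In each, $p:=\mathbb P(x_j\ne0)$.

- **Dense.** The coordinates are independent, equal to $0$ with probability $1/2$ and to each sign with probability $1/4$. Here $p=1/2$.
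- **Sparse.** With probability $1/2$, $x=0$. Otherwise $x$ is uniform on $\{\pm e_1,\dots,\pm e_k\}$. Here $p=1/(2k)$.

The user also has an independent *tag*, consisting of uniform signs $s_0,\dots,s_q$ and uniform indices $i_1,\dots,i_q\in\{1,\dots,\nu\}$. Its vector is
$$\theta=\gamma\Big(Ux,\ \frac{s_0}2,\ \sqrt{q\nu}\sum_{l=1}^qs_le_{l,i_l},\ 0\Big)\in\mathbb R^D\times\mathbb R\times\mathbb R^{q\times\nu}\times\mathbb R .$$
The third block is absent if $q=0$. We identify $u_j$ with its embedding in the first block.

Under the *null* population $P_0$, a user is a core user with probability $\kappa$. It equals the last basis vector with probability $\alpha-2\epsilon-\kappa/2$, and is zero otherwise. Non-core users are assigned $x=0$ and an unused random tag. The core distribution is symmetric, so
$$P_0(\langle a,\theta\rangle>0)\le\alpha-2\epsilon\qquad\text{for every }a.\tag{11}$$

For $j\le k$ and $y\in\{\pm1\}^{q\times\nu}$, the *alternative* $P_{j,y}$ reweights these latent variables by the density $1+\beta x_jz(y)$, where
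$$z(y)=\prod_{l=1}^qs_ly_{l,i_l},\qquad\beta=\frac{8\epsilon}{\kappa p\pi_q},\qquad\pi_q=\binom q{q/2}2^{-q}\ge\frac1{2\sqrt{q+1}} .$$
We will choose the parameters so that
$$\beta\le\tfrac12,\qquad\gamma^2\big(\tfrac14+q^2\nu\big)\le\tfrac12,\qquad D+q\nu+2\le d.\tag{12}$$
Call $U$ *admissible* if $|\langle u_j,Ux\rangle-x_j|\le1/4$ and $\gamma^2\|Ux\|^2\le1/2$ for all $j$ and all possible $x$. All the populations then lie in $\mathcal B_d$.

**Lemma 3.** *If (12) holds and $U$ is admissible, every $\hat a$ that satisfies (1) under $P_{j,y}$ has*
$$P_{j,y}(\langle\hat a,\theta\rangle\ge\Delta)\ge\alpha-\epsilon.\tag{13}$$

*Proof.* For a core user, put $Q=\sum_{l=1}^qs_ly_{l,i_l}$ and $\Phi=\operatorname{sign}(x_j+s_0/2+Q)$. The integer $Q$ is even. If $Q\ne0$, then $\Phi$ does not depend on $x_j$. If $Q=0$ and $x_j\ne0$, then $\Phi=x_j$ and $z(y)=(-1)^{q/2}=1$.

Hence $\mathbb E[\Phi x_jz(y)]=p\pi_q$ under the null core distribution. Under $P_{j,y}$, a fraction $1/2+4\epsilon/\kappa$ of core users therefore have $\Phi=1$.

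The action $a=\frac13(u_j,1,y/\sqrt{q\nu},1)$ lies in $\mathcal B_d$. It gives these users mean reward at least $\frac\gamma3(\frac12-\frac14)=2\Delta$, and it gives the last basis vector mean reward $1/3$. Thus $P_{j,y}(\langle a,\theta\rangle\ge2\Delta)\ge\alpha+2\epsilon$. By (2), $t^*\ge2\Delta$, and (13) follows from (1) and (2). ∎

### B.2 The Cost of Detecting the Bias

Consider any procedure making at most $T$ pulls, and fix $U$ and $j$. Let $\mathbb P_0$ be the law of its transcript under $P_0$. Let $\mathbb P_j$ be the law under $P_{j,y}$, with $y$ drawn uniformly once at the start. Define
$$\mathcal E_j=\sum_t\langle v_t,u_j\rangle^2,\qquad H=\frac{10^{-5}\,\nu}{\beta^2p\gamma^2}.$$

**Lemma 4.** *Suppose $\beta\le1/2$. Suppose also that either $(q,\nu)=(0,1)$, or $2^q\ge100T$ and $\nu\ge4$. Then*
$$\mathrm{TV}(\mathbb P_0,\mathbb P_j)\le0.2+\mathbb P_0(\mathcal E_j>H).$$

*Proof.* Halt the procedure just before any pull that would make $\mathcal E_j>H$. The original total variation is at most that of the halted procedure plus $\mathbb P_0(\mathcal E_j>H)$. So we may assume that $\mathcal E_j\le H$ always, and prove the bound $0.2$.

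We may also assume that $T$ users are drawn in advance and used in order of first pull. Let $\mathcal F$ be generated by the transcript, the internal randomness, all tags, and which of the three population components each user belongs to. It suffices to bound total variation on $\mathcal F$.

**The likelihood ratio.** The likelihood of the rewards factorizes over users, even for an adaptive procedure. Under the null, the attribute vectors $x_n$ are therefore independent given $\mathcal F$. For fixed $y$, the likelihood ratio on $\mathcal F$ is
$$\mathcal L_y=\prod_{n=1}^T\big(1+\beta z_n(y)\hat x_n\big),\qquad\hat x_n=\mathbb E_0[x_{n,j}\mid\mathcal F].$$

**The posterior means are small.** Condition on the components, tags and internal randomness, and fix a core user $n$. Let $A$ be the event $\{x_{n,j}=0\}$ in the dense model, and $\{x_n=0\}$ in the sparse model. It has probability $1/2$.

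Let $f$ be the null density of the transcript. Let $f_\pm$ and $f_A$ be its densities given $x_{n,j}=\pm1$ and given $A$. Then $\hat x_n=\frac p2(f_+-f_-)/f$ and $f\ge\frac p2(f_++f_-)$, so
$$\mathbb E_0\hat x_n^2\le\frac p2\int\frac{(f_+-f_-)^2}{f_++f_-}\le p\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2.\tag{14}$$
By the triangle inequality and $\int(\sqrt f-\sqrt{f'})^2\le\mathrm{KL}(f\|f')$, this is at most $2p\sum_\pm\mathrm{KL}(f_A\|f_\pm)$.

All latent variables other than $x_{n,j}$ have the same law under the three conditionings. Let $\mathcal E_{j,n}$ be the part of $\mathcal E_j$ due to pulls of user $n$. Convexity and the chain rule give
$$\mathrm{KL}(f_A\|f_\pm)\le\frac{\gamma^2}2\mathbb E_0[\mathcal E_{j,n}\mid A]\le\gamma^2\,\mathbb E_0\mathcal E_{j,n}.$$
Summing over $n$ and removing the conditioning, $V:=\beta^2\sum_n\hat x_n^2$ satisfies
$$\mathbb E_0V\le4\beta^2p\gamma^2H=4\cdot10^{-5}\,\nu.\tag{15}$$

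**The case $(q,\nu)=(0,1)$.** Here $z_n=1$ and $\mathbb E_0\hat x_n=0$. Since $-\log(1+u)\le-u+u^2$ for $|u|\le1/2$, the divergence $-\mathbb E_0\log\mathcal L_y$ is at most $\mathbb E_0V$. Pinsker's inequality finishes this case.

**The remaining case.** Let $h$ be the largest odd integer at most $\nu/4$, so that $h\ge\nu/12$. Fix a set of $w$ users, where $1\le w\le h$. The product of their $z_n(y)$ has mean zero over $y$ unless, for each $l\le q$, their indices $i_l$ can be matched into equal pairs. This has probability at most $(w/\nu)^{wq/2}\le2^{-wq}$ over the tags.

Except with probability $\sum_{w\ge1}(T2^{-q})^w\le1/99$, the signs $z_1(y),\dots,z_T(y)$ are thus uniform and $h$-wise independent as functions of $y$. Also, (15) gives $\mathbb P_0(V>h/100)\le0.048$.

Suppose neither exception occurs. Put $\lambda_n=\operatorname{artanh}(\beta\hat x_n)$, so that $\sum_n\lambda_n^2\le2V$. Then
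$$\mathcal L_y=Ke^W,\qquad W=\sum_n\lambda_nz_n(y),\qquad K=\prod_n(\cosh\lambda_n)^{-1}\le1 .$$
Let $W'$ be the same sum with fully independent signs. It has $K\,\mathbb Ee^{W'}=1$, and its first $h$ moments agree with those of $W$. Its odd moments vanish, and comparison with a Gaussian gives $\mathbb E[W'^{2i}]/(2i)!\le V^i/i!$.

The exponential dominates each of its Taylor polynomials of odd degree. Therefore
$$\mathbb E_y\mathcal L_y\ge K\sum_{i=0}^h\frac{\mathbb E[W'^i]}{i!}\ge1-\sum_{i>h/2}\frac{V^i}{i!}\ge1-\sum_{i\ge1}\Big(\frac e{50}\Big)^i\ge0.94 .$$
The total variation on $\mathcal F$ equals $\mathbb E_0(1-\mathbb E_y\mathcal L_y)_+$, which is at most $1/99+0.048+0.06<0.2$. ∎

### B.3 The Cost of Learning the Directions

**Lemma 5.** *In the sparse model, let $u_1,\dots,u_k$ be independent $N(0,I/D)$ vectors, unknown to the procedure. If $T\le k^2D/(100\gamma^2)$, then, with probabilities also averaged over $U$,*
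$$\frac1k\sum_j\mathbb P_0(\mathcal E_j>H)\le0.01+\frac{CT\log(D+k)}{DH}.$$

*Proof.* Let $\mathcal G_t$ be generated by the first $t$ rewards, the internal randomness, and all users' components, tags and attribute vectors. In this proof, $v_t$ denotes the first block of the pulled direction. After known terms and signs are removed, reward $t$ is either pure noise or $\gamma\langle v_t,u_{j_t}\rangle+\xi_t$, where $v_t$ and $j_t$ are $\mathcal G_{t-1}$-measurable.

Given $\mathcal G_t$, the $u_j$ are therefore independent Gaussians, with means $\mu_{j,t}$ and covariances $\Sigma_{j,t}\preceq I/D$. For $j=j_t$, the update is
$$\mu_{j,t}=\mu_{j,t-1}+\zeta_tw_t,\qquad\Sigma_{j,t}=\Sigma_{j,t-1}-w_tw_t^\top,\qquad w_t=\frac{\gamma\Sigma_{j,t-1}v_t}{\sqrt{1+\gamma^2v_t^\top\Sigma_{j,t-1}v_t}},$$
where $\zeta_t$ is standard normal given $\mathcal G_{t-1}$. In particular, $\|w_t\|\le\gamma/D$ and $\sum_{t:j_t=j}w_tw_t^\top\preceq I/D$.

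Call $j$ *light* if at most $T_0=100T/k$ pulls have $j_t=j$. At most $k/100$ indices are not light. Let $A_t=w_te_{j_t}^\top$ if pull $t$ is among the first $\lfloor T_0\rfloor$ with its index, and let $A_t=0$ otherwise. These matrices are predictable, and
$$\Big\|\sum_tA_tA_t^\top\Big\|\le\frac kD,\qquad\Big\|\sum_tA_t^\top A_t\Big\|\le\frac{T_0\gamma^2}{D^2}\le\frac kD .$$
For light $j$, column $j$ of $M_t=\sum_{s\le t}\zeta_sA_s$ equals $\mu_{j,t}$.

We apply Tropp (2011, Theorem 2.3) to the self-adjoint dilation. For a sum of this form whose two variation norms are at most $\varsigma^2$, it gives
$$\mathbb P(\|M_t\|\ge\lambda)\le(D+k)e^{-\lambda^2/(2\varsigma^2)}.$$
Hence $\mathbb E_0\|M_t\|^2\le Ck\log(D+k)/D$. Finally,
$$\sum_{j\text{ light}}\langle v_t,u_j\rangle^2\le2\|M_{t-1}\|^2+2\sum_{j=1}^k\langle v_t,u_j-\mu_{j,t-1}\rangle^2,$$
and the last sum has conditional expectation at most $k/D$. Summing over $t$ gives
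$$\mathbb E_0\sum_{j\text{ light}}\mathcal E_j\le\frac{CTk\log(D+k)}D .$$
Markov's inequality completes the proof. ∎

### B.4 Completing the Proof

**(i) The bound $\bar T=\Omega(d^2/\Delta^2)$.** We include the standard argument. Let every user equal $10\Delta\,y/\sqrt d$, with $y$ uniform on $\{\pm1\}^d$. Success means $\langle\hat a,y\rangle\ge0.9\sqrt d$, so the truncated algorithm has $\mathbb E\langle\hat a,y\rangle\ge\sqrt d/2$. The posterior mean $\hat y$ must then satisfy $\mathbb E\|\hat y\|^2\ge d/4$.

Apply the calculation (14) to $y_i$ with $p=1$, and bound the last integral by the average of the two KL divergences. This gives
$$\mathbb E\hat y_i^2\le\frac{200\Delta^2}d\,\mathbb E\sum_tv_{t,i}^2 .$$
Summing over $i$ yields $d/4\le2000\Delta^2\bar T/d$.

**(ii) The bound $\bar T=\Omega(1/(\epsilon^2\Delta^2))$.** Use the dense model with $k=D=1$ and $(q,\nu)=(0,1)$. Then (12) holds, and $U=1$ and $U=-1$ are both admissible. They have the same null population, which is the average of their two alternatives. By (11) and (13), no action is correct for both alternatives.

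The truncated algorithm's two transcript laws are thus at total variation distance at least $0.6$. If $10\bar T\le H$, Lemma 4 bounds that distance by $0.4$. Hence $10\bar T>H=\Omega(1/(\epsilon^2\Delta^2))$.

**(iii) Reduction to testing.** Run the truncated algorithm to obtain $\hat a$. Then request $\lceil C/\epsilon^2\rceil$ new users, and pull each at $\hat a$ a total of $\lceil C\Delta^{-2}\log(1/\epsilon)\rceil$ times. Reject the null if at least a fraction $\alpha-3\epsilon/2$ of the averages exceed $\Delta/2$.

Each average is within $\Delta/3$ of its mean except with probability $\epsilon/4$. By (11), (13) and Hoeffding's inequality, the test rejects with probability at most $0.01$ under $P_0$, and at least $0.79$ under each $P_{j,y}$. By (ii), it has a deterministic budget $T\lesssim\bar T$. It therefore suffices to bound $T$ from below. We may assume $\log T=O(L)$, since otherwise there is nothing to prove.

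Let $q_0$ be the smallest multiple of $4$ with $2^{q_0}\ge100T$, and let $\nu_0=\lfloor r/(2400q_0^2)\rfloor$. Use $(q,\nu)=(q_0,\nu_0)$ if $\nu_0\ge4$, and $(q,\nu)=(0,1)$ otherwise. In both cases $q=O(L)$ and $\nu\gtrsim r$, so
$$H\gtrsim\frac{rp}{\epsilon^2\Delta^2}.\tag{16}$$
There is a constant $C_1\ge1$ such that (12) holds whenever $D\le d/4$ and $p\ge C_1\epsilon\sqrt L$. Under these conditions, Lemma 4 applied to the test gives
$$\mathbb P_0(\mathcal E_j>H)\ge0.58\qquad\text{for every }j\text{ and every admissible }U.\tag{17}$$

**(iv) The term $r^2/(\epsilon^2\Delta^2)$.** If $C_1\epsilon\sqrt L>1/2$, this term follows from (i). Otherwise use the dense model with $k=D=\max\{1,\lfloor r/2400\rfloor\}$ and the admissible matrix $U=I$. Then $\sum_j\mathcal E_j\le T$, so (16) and (17) give
$$T\ge0.58\,kH\gtrsim\frac{r^2}{\epsilon^2\Delta^2}.$$

**(v) The middle term.** Put $k_0=(r/\epsilon^2)^{1/3}$, so that the claim is $T\gtrsim dk_0^2/\Delta^2$. Let $k=\lfloor k_0/(2C_1\sqrt L)\rfloor$. Three cases are already covered by (i) and (iv):

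- If $r>1/\epsilon$, then $dk_0^2\le dr/\epsilon\le d^2+r^2/\epsilon^2$.
- If $d\le CL$, then $dk_0^2\lesssim r^2/\epsilon^2$.
- If $k=0$, then $dk_0^2\lesssim d$.

Otherwise use the sparse model with $D=\lfloor d/4\rfloor$ and the Gaussian matrix of Lemma 5. Since $k_0\le1/\epsilon$, we have $p=1/(2k)\ge C_1\epsilon\sqrt L$.

Each entry of $U^\top U-I$ exceeds $1/4$ in magnitude with probability at most $2e^{-\Omega(D)}$. Since $k\le1/\epsilon$ and $d>CL$, a union bound shows that $U$ is admissible with probability at least $0.99$.

Averaging (17) over $U$ gives $\mathbb P_0(\mathcal E_j>H)\ge0.57$ for every $j$. By Lemma 5, either $T>k^2D/(100\gamma^2)$ or $T\gtrsim DH$. Together with (16), this yields
$$T\gtrsim\frac d{\Delta^2}\min\Big\{k^2,\ \frac r{k\epsilon^2}\Big\}\gtrsim\frac{dk_0^2}{\Delta^2}=\frac{d\,r^{2/3}}{\epsilon^{4/3}\Delta^2}.$$
Parts (i), (iv) and (v) prove the theorem. ∎

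## Appendix C. Proof of Theorem 3 (Known Second-Moment Bound)

**Upper bound.** Let $\Pi$ project onto the leading $d'=\min\{d,\lceil8/(\epsilon\Delta^2)\rceil\}$ eigenvectors of $\bar\Sigma$. Any remaining eigenvalue is at most $\epsilon\Delta^2/8$. For every $a\in\mathcal B_d$, Markov's inequality gives
$$P\big(|\langle a-\Pi a,\theta\rangle|>\Delta/2\big)\le\epsilon/2 .$$
By (2), it suffices to solve the problem in the range of $\Pi$ with parameters $(\epsilon/3,\Delta/2)$.

Run Algorithm 1 there with $m=d'$ and $S=I$, taking $\widehat\Sigma$ to be the restriction of $\bar\Sigma$. Then (6) holds without any pulls in Step 1, and the rest of Appendix A applies unchanged. By (5) and the bound for Step 3, the cost is
$$\lesssim\Delta^{-2}\big(r^2/\epsilon^2+d'r/\epsilon+d'^2\big).$$
The claim follows because $d'\le9r/\epsilon$.

**Lower bound.** Negating a core user's attributes and signs leaves $\theta\theta^\top$ unchanged. It negates $x_jz(y)$, because $q$ is even. Hence all the populations within part (ii) of B.4 have the same second-moment matrix, as do all those within part (iv). Supplying that matrix as $\bar\Sigma$ leaves these arguments intact.

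Part (iv) used part (i) only when $1/\epsilon=O(\sqrt L)$. In that case, apply (i) in a subspace of dimension $\max\{1,\lfloor r/100\rfloor\}$, with $\bar\Sigma=100\Delta^2I$ on that subspace and zero on its complement. This matrix is a valid bound for all the instances used, and has trace at most one. We obtain $\bar T=\Omega(r^2/\Delta^2)$, which suffices. ∎
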